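# Canonical Triangles Characterize the Targets of Contractive Itô Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many guarantees for unadjusted samplers start from a diffusion that preserves the target and contracts in mean square under synchronous coupling. In this paper, we determine which targets have such a diffusion. We allow arbitrary Lipschitz coefficients, any number of auxiliary variables, a prefactor in the contraction, and a Lipschitz map from the state to the sample. A target on $\mathbb R^d$ can then be reached to resolution $\delta$ with failure probability $\epsilon$, at a cost quasi-polynomial in $d$, $1/\delta$ and $\log(1/\epsilon)$, if and only if it has *canonical triangles* of such cost. These are random Lipschitz triangles that span three independent samples and overload no region. Two exponential separations follow. There is a smooth target with a polynomial log-Sobolev constant for which every such diffusion is exponentially ill-conditioned. There is also a reachable target for which every transport map from a Gaussian, of any dimension, has an exponentially large Lipschitz constant.

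## 1 Introduction

A standard way to analyze a sampler is to drive it and the diffusion it approximates with the same Brownian motion. If two solutions of the diffusion approach each other in mean square, local integration errors are forgotten and the global error stays small for all time. Li, Wu, Mackey and Erdogdu [14] made this argument into a general theorem and used it to obtain rates for stochastic Runge-Kutta methods.

The argument needs a contractive diffusion for the given target. For the Langevin diffusion, contraction with prefactor one is the same as strong convexity of the potential [21]. However, many diffusions share one invariant measure, and a state-dependent diffusion coefficient handles certain non-convex potentials [7, 14]. Auxiliary variables, as in the underdamped Langevin diffusion, add further freedom. To our knowledge, the extent of this freedom has not been determined. For instance, [14] names the log-Sobolev inequality as an assumption that would cover more potentials. It was not clear whether a well-designed diffusion could already cover all of them.

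In this paper, we show that the answer is topological. For a finite reversible chain, a spectral gap amounts to joining *pairs* of independent samples by paths that congest no region [22]. We prove that mean-square contraction amounts to filling in *triples* of independent samples with triangles that congest no region.

The contributions are the following.

- Every mean-square contractive diffusion yields canonical triangles for its target, with a polynomial loss that does not depend on the number of auxiliary variables (Theorem 1).
- Conversely, every target with canonical triangles has a mean-square contractive diffusion (Theorem 2). Neither direction assumes that the target has a density.
- A smoothed uniform measure on the edges of the cube has polynomial smoothness and log-Sobolev constants, yet contraction costs $e^{\Omega(d)}$ (Theorem 4). This rules out every well-conditioned uniformly dissipative diffusion.
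- The analogous measure on the two-dimensional faces is reachable at quasi-polynomial cost, yet Lipschitz transport from a Gaussian costs $e^{\Omega(d)}$ (Theorem 5).

### 1.1 Additional Related Work

**Contraction Without Convexity.** He et al. [10] extended the approach of [14] to a family of heavy-tailed targets. Monmarché [18, 19] proved synchronous contraction with a prefactor for drifts that are dissipative only at infinity, and related it to a Feynman-Kac eigenvalue. These works test a given diffusion, whereas we quantify over all diffusions for a given target. Kumar and Ramesh [13] separated coupling from conductance for one particular Markov chain.

**Flows and Topology.** X.-M. Li [15] and Elworthy and Rosenberg [6] showed that moment stability of a stochastic flow forces homotopy groups of its state space to vanish. The idea of shrinking a loop with the flow, used in Theorem 1, is theirs. Random fillings appear in Gromov's work on topological overlap [8], and our lower bounds are close in spirit to Karasev's coloring theorem [12]. The building block of Theorem 2 modifies the conformal Brownian flow on the sphere studied by Baxendale [2].

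**Lipschitz Transport.** Strongly log-concave measures are Lipschitz images of a Gaussian [3], and the Brownian transport map [17] covers further classes using a source of higher dimension. Dudarov and Mikulincer [5] give a volume-growth obstruction to transport from the planar Gaussian. Theorem 5 allows a source of any dimension.

**Table 1:** Conditions for contraction under synchronous coupling.

| Dynamics | Condition | Direction |
|---|---|---|
| Langevin, prefactor one [21] | strong convexity | both |
| Designed Itô diffusions [7, 10, 14] | particular non-convex families | sufficient |
| Additive noise, with prefactor [18] | dissipativity at infinity, large noise | sufficient |
| Flows on a compact manifold [6, 15] | simple connectivity | necessary |
| **Any Lipschitz diffusion, auxiliary variables (this work)** | canonical triangles | both |

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm of a random vector. The letters $C,c$ denote positive absolute constants that may change from line to line. In hypotheses, $K\ge2$, $\delta\in(0,1]$, $\epsilon\in(0,1/10]$ and $\ell=\log(1/\epsilon)$. The triangle $\Delta=\{\lambda\in[0,1]^3:\sum_i\lambda_i=1\}$ has vertices $e_1,e_2,e_3$.

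**Closeness and Domination.** A random vector $X$ is *$(\delta,\epsilon)$-close to $\nu$* if it can be coupled with some $Y\sim\nu$ so that $\mathbb P(|X-Y|>\delta)\le\epsilon$. It is *$(\delta,\epsilon)$-dominated by $K\nu$* if the same holds for some $Y$ whose law is at most $K\nu$. In both cases we call $Y$ a *companion* of $X$. By Markov's inequality, a Wasserstein distance $W_\ell\le\delta/e$ implies $(\delta,\epsilon)$-closeness.

## 2 Sampling with Contractive Diffusions

Consider the equation

$$dZ_t=b(Z_t)\,dt+\sigma(Z_t)\,dB_t \tag{1}$$

on a closed convex set $\mathcal Z\subseteq\mathbb R^D$ that contains the origin and that solutions never leave. The solution started at $z$ is $Z^z_t$, and all solutions use the same Brownian motion.

**Definition 2.1 (Contractive Lift).** A *$(K,\delta,\epsilon)$-lift* of a probability measure $\nu$ on $\mathbb R^d$ is a diffusion (1) together with a *readout* $F:\mathcal Z\to\mathbb R^d$ such that:

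- **(L1)** $b$, $\sigma$ and $F$ are $K$-Lipschitz and have norm at most $K$ at the origin.
- **(L2)** $\|Z^z_t-Z^{z'}_t\|_2\le Ke^{-t}|z-z'|$ for all $z,z'$ and $t\ge0$.
- **(L3)** If $Z$ has the invariant law $\pi$, then $\|Z\|_2\le K$, $\ \mathbb P(|Z|>K)\le\epsilon$, and $F(Z)$ is $(\delta,\epsilon)$-close to $\nu$.

The law $\pi$ exists and is unique by the contraction principle in $W_2$. Time is scaled so that the rate is one, and hence the *cost* $K$ acts as a condition number. The dimensions of $Z$ and $B$ are unrestricted.

The prefactor in (L2) does not obstruct error analysis, since finite-time errors still sum geometrically [19]. It amounts to a change of metric. Indeed, $\varrho(z,z')^2=\int_0^\infty e^t\|Z^z_t-Z^{z'}_t\|_2^2\,dt$ defines a metric within a factor $CK$ of the Euclidean one, and $\mathbb E\varrho(Z^z_t,Z^{z'}_t)^2\le e^{-t}\varrho(z,z')^2$.

**Example 1.** A diffusion is uniformly dissipative with rate one, as in [14], if
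$$\langle b(z)-b(z'),z-z'\rangle+\tfrac12|\sigma(z)-\sigma(z')|^2\le-|z-z'|^2 .$$
Then (L2) holds with prefactor one. If (L1) holds with constant $K_0$, Itô's formula gives $\|Z\|_2\le CK_0^2$. Under the sublinear growth condition $|\sigma(z)|^2\le K_0^2(1+|z|)$, it gives $\|Z\|_p\le CpK_0^2$. The diffusion is then a $(CK_0^2\ell,\delta,\epsilon)$-lift of $\pi$, and of each marginal of $\pi$, for all $\delta$ and $\epsilon$.

**Remark.** The logarithmic dependence on $\epsilon$ is what makes Example 1 informative. At a cost of order $1/\epsilon$, any target in the unit ball has an elementary lift. Approximate it by $2^k$ equally weighted atoms $x_s$, $s\in\{\pm1\}^k$, run an Ornstein-Uhlenbeck process in $\mathbb R^k$, and set $F(z)=\min\{1,2k\min_i|z_i|/\epsilon\}\,x_{\operatorname{sign}z}$.

### 2.1 Canonical Triangles

The following property involves no dynamics.

**Definition 2.2 (Canonical Triangle).** A *$(K,\delta,\epsilon)$-triangle* for $\nu$ is a measurable function $\tau(\lambda)=\tau(\lambda;\omega_1,\omega_2,\omega_3)\in\mathbb R^d$ of $\lambda\in\Delta$ and three independent random *seeds* in standard Borel spaces, such that:

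- **(T1)** Almost surely, $\tau$ is $K$-Lipschitz in $\lambda$ and bounded by $K$.
- **(T2)** If $\lambda_i=0$, then $\tau(\lambda)$ does not depend on $\omega_i$.
- **(T3)** Each $\tau(\lambda)$ is $(\delta,\epsilon)$-dominated by $K\nu$.
- **(T4)** Each $\tau(e_i)$ is $(\delta,\epsilon)$-close to $\nu$.

Thus the vertices are independent approximate samples, and each side is determined by the seeds at its ends. The sides are canonical paths with congestion $K$. The additional requirement is that the loop they form can be filled with the same congestion.

## 3 Which Targets Admit a Contractive Diffusion

**Theorem 1 (Lifts Give Triangles).** *If $\nu$ has a $(K,\delta,\epsilon)$-lift, then it has a $(K',3\delta,K'\epsilon)$-triangle with*
$$K'=(K\ell/\delta)^C .$$
*Without the tail bound $\mathbb P(|Z|>K)\le\epsilon$, one still obtains (T1)–(T3).*

The proof is in Appendix A. We join three stationary samples by rotating their noise histories into one another, and then run the flow on the resulting loop. The loop shrinks to a point, and its trace is the filling.

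**Theorem 2 (Triangles Give Lifts).** *If $\nu$ on $\mathbb R^d$ has a $(K,\delta,\epsilon)$-triangle, then it has a $(K'',3\delta,10\epsilon)$-lift with*
$$K''=(Kd/\delta)^C\,\ell^{\,C\log\ell}.$$

The proof is in Appendix B. The sign pattern of an Ornstein-Uhlenbeck process names a seed, except while one of its coordinates is near zero. Among about $\ell$ such processes, at least one names a seed with probability $1-\epsilon$. Since a triangle interpolates only three seeds, the diffusion must continuously select at most three of the available ones.

We make this selection with a Möbius flow on the three-dimensional ball. The squared derivative of a Möbius map on the boundary sphere is its area distortion, so its average is at most one, however strongly we steer the flow. This is the step in which the exponent two of the mean square matches the dimension of the triangle.

Call a bound *quasi-polynomial* if it has the form $\exp(\operatorname{polylog}(d\ell/\delta))$.

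**Corollary 3 (Characterization).** *A family of targets has $(K,\delta,\epsilon)$-lifts for all $\delta,\epsilon$ with quasi-polynomial $K$ if and only if it has $(K,\delta,\epsilon)$-triangles for all $\delta,\epsilon$ with quasi-polynomial $K$.*

*Proof.* One direction is Theorem 2. For the other, apply Theorem 1 with resolution $\delta/3$ and failure probability $e^{-\ell_1}$, where $\ell_1$ is a sufficiently large multiple of $d\ell/\delta$. Then $K'e^{-\ell_1}\le\epsilon$. ∎

**Example 2.** The characterization gives an analogue of the Holley-Stroock perturbation principle. Suppose $L^{-1}\le d\nu'/d\nu\le L$. Adjoin to each seed a companion $Y_i\sim\nu$ of $\tau(e_i)$, and reweight that seed by $(d\nu'/d\nu)(Y_i)$. A $(K,\delta,\epsilon)$-triangle for $\nu$ becomes an $(L^4K,\delta,L^3\epsilon)$-triangle for $\nu'$. Hence the class in Corollary 3 is closed under bounded perturbations of the potential, however rough.

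## 4 Examples and Separations

For $d\ge3$, let $\mu_m$ be the uniform measure on the union $\Sigma_m$ of the $m$-dimensional faces of $[-1,1]^d$, and put $\nu_m=\mu_m*\mathcal N(0,I/d)$. Both theorems below are proved in Appendix C.

### 4.1 Log-Sobolev Without Contraction

**Theorem 4 (Edges).** *The potential of $\nu_1$ is smooth with a $d^3$-Lipschitz gradient, and $\operatorname{Ent}_{\nu_1}(\varphi^2)\le Cd^2\int|\nabla\varphi|^2d\nu_1$ for all smooth $\varphi$. Nevertheless, every $(K,1/24,\epsilon)$-lift of $\nu_1$, even without the tail bound in (L3), has*
$$K\ge c\min\{1/\epsilon,\,e^{d}\}^{c}.$$

In particular, if $\nu_1$ is a marginal of the invariant law of a uniformly dissipative diffusion with rate one, then one of the constants in (L1) is at least $ce^{cd}$. By contrast, the proximal sampler draws from $\nu_1$ with $\operatorname{poly}(d,\ell)$ oracle calls [4].

### 4.2 Contraction Without Lipschitz Transport

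**Theorem 5 (Squares).** *For all $\delta,\epsilon$, the measure $\nu_2$ has a $(K,\delta,\epsilon)$-lift with $K=(d/\delta)^C\ell^{\,C\log\ell}$. On the other hand, let $G$ be a standard Gaussian vector of any dimension. If $F$ is $K$-Lipschitz and $F(G)$ is $(1/8,\epsilon)$-close to $\nu_2$, then*
$$K\ge c\,d^{-1/2}\min\{1/\epsilon,\,e^{d}\}^{c}.$$

At $\epsilon=e^{-d}$ and fixed $\delta$, the two costs are $d^{O(\log d)}$ and $e^{\Omega(d)}$.

## 5 Discussion

We characterized the targets of mean-square contractive diffusions by a quantitative form of simple connectivity. The results have three limits.

First, Theorem 2 is an existence statement. Its diffusion is explicit, but its readout stores exponentially many seeds.

Second, that diffusion contracts with a prefactor. We do not know whether it can be made uniformly dissipative in Euclidean coordinates at comparable cost, or whether $\ell^{\,C\log\ell}$ can be replaced by $\ell^C$.

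Third, Theorems 1 and 4 concern synchronous coupling. They cover uniform dissipativity, but not Wasserstein contraction that holds only under other couplings.

Li et al. [14] also raise the question of bounds in $W_p$ for $p>2$. We conjecture that contraction in $L^p$ is characterized in the same way by simplices of dimension $\lceil p\rceil$.

## A Proof of Theorem 1

We write *poly* for any quantity bounded by $(K\ell/\delta)^C$. Set $r=\delta/K$ and $T=C(\ell+\log(K/\delta))$, with $C$ sufficiently large.

### A.1 Estimates on the Flow

Along a stationary solution, $b$ and $\sigma$ have $L^2$ norm at most $2K^2$. We have

$$\Big\|\sup_{t\ge0}|Z^z_t-Z^{z'}_t|\Big\|_2\le3K^2|z-z'|,\qquad \Big\|\sup_{t\le T}|Z^z_t|\Big\|_2\le CK^2(|z|+K+T). \tag{2}$$

For the first bound, insert (L2) into the integral equation for the difference and use Doob's inequality. The second follows by comparison with a stationary solution.

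If $|z|\le R$ with $R\ge2$, the coefficients are bounded by $2KR$ until the solution has moved by $r$. A continuous vector martingale started at zero, with total quadratic variation at most $V$, reaches norm $u$ with probability at most $Ce^{-cu^2/V}$ in any dimension [11]. Hence

$$\mathbb P(|Z^z_t-z|>r)\le C\exp\big(-cr^2/(K^2R^2t)\big)\qquad\text{for }t\le r/(4KR). \tag{3}$$

Let $a$ be a Brownian motion indexed by $(-\infty,0]$, and let $\Phi^a_{s,t}$ be the solution map it drives. By (L2) and (L3), the limit $S(a)=\lim_{t\to\infty}\Phi^a_{-t,0}(0)$ exists in $L^2$ and has law $\pi$. Moreover, for an independent $Z\sim\pi$,

$$\|S(a)-\Phi^a_{-T,0}(Z)\|_2\le2K^2e^{-T}. \tag{4}$$

**Lemma 6.** *Let $a,a'$ be independent Brownian motions and $a_\theta=a\cos\theta+a'\sin\theta$. Then $\|S(a_\theta)-S(a_{\theta'})\|_2\le CK^4|\theta-\theta'|$.*

*Proof.* Put $h=K^{-2}$. Let $Z,Z'$ start from the same point of law $\pi$ and be driven by $a_\theta,a_{\theta'}$ respectively. The noise term of $Z-Z'$ is $(\sigma(Z)-\sigma(Z'))\,da_\theta+\sigma(Z')\,d(a_\theta-a_{\theta'})$. After a time $t\le h$, therefore,
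$$\mathbb E|Z_t-Z'_t|^2\le6K^2\int_0^t\mathbb E|Z_s-Z'_s|^2ds+12K^4h|\theta-\theta'|^2 .$$
Grönwall's inequality gives $\|Z_h-Z'_h\|_2\le CK|\theta-\theta'|$.

Let $S_j$ be the value of $S$ when the increments of $a_\theta$ are used before time $-jh$ and those of $a_{\theta'}$ afterwards. The noises for $S_j$ and $S_{j+1}$ differ on one interval of length $h$. By (L2), $\|S_j-S_{j+1}\|_2\le CK^2e^{-jh}|\theta-\theta'|$. Since $S_0=S(a_\theta)$ and $S_j\to S(a_{\theta'})$, summing over $j$ proves the lemma. ∎

### A.2 A Loop Through Three Samples

Fix an integer $n$, to be chosen below. The *arc* from $a$ to $a'$ is the sequence of points $S(a_\theta)$ as $\theta$ makes a quarter turn from zero in $n$ equal steps. Its *energy* is the sum of the squared distances between consecutive points. By Lemma 6 and Markov's inequality, the energy exceeds $\mathcal E=CK^8/n$ with probability at most $1/100$. Call the arc *short* if its energy is at most $\mathcal E$.

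Call $a$ *good* if $|S(a)|\le2K$ and, given $a$, the arc to an independent $a'$ is short with probability at least $3/4$. Then $a$ is good with probability at least $1-\frac14-\frac1{25}\ge\frac12$.

Draw independent Brownian motions $a^1,a^2,a^3$, each conditioned to be good. For $i<j$, draw $a^{ij}$ conditioned on the arcs from $a^i$ and from $a^j$ to $a^{ij}$ both being short. That event has conditional probability at least $1/2$.

The six arcs form a closed sequence $u_0,\dots,u_{6n}=u_0$ with $u_0=S(a^1)$. Its energy is at most $6\mathcal E$, so its length is at most $CK^4$ by the Cauchy-Schwarz inequality.

### A.3 Filling the Loop

Let $u_i(t)=Z^{u_i}_t$ be driven by a fresh Brownian motion $B$, and put $t_j=jT/N$. We choose $n$, then $R$, then $N$, all poly, so that each of the following events fails with probability at most $1/8$ given the loop.

1. For all $i$ and $t$, $|u_{i+1}(t)-u_i(t)|\le r$. By (2), this fails with probability at most $54K^4\mathcal E/r^2$, which determines $n$.
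2. The loop has length at most $r$ at time $T$. By (L2), its expected length is at most $CK^5e^{-T}$.
3. For all $i$ and $t\le T$, $|u_i(t)|\le R$. By (2) and the length bound, $R=CK^6T$ suffices.
4. Whenever $|u_i(t_j)|\le R$, we have $|u_i(t_{j+1})-u_i(t_j)|\le r$. For this, choose $N$ so that (3) applies at $t=T/N$ and gives at most $\epsilon/(48nN)$.

Draw $B$ conditioned on these four events. Consider the array $F(u_i(t_j))$, cyclic in $i$, and append a last row equal to the constant $F(u_0(T))$. Adjacent entries differ by at most $\delta$.

Interpolate the array bilinearly on a collar of $\partial\Delta$. Place the row $j=0$ on the boundary, so that the side $[e_i,e_{i'}]$ carries the two arcs through $a^{ii'}$, and extend by the constant inside the collar. The resulting map $\tau_0$ satisfies (T1) with a poly constant, and $\tau_0(e_i)=F(S(a^i))$.

Implement the conditioning of $a^{ij}$ and $B$ by rejection sampling from independent lists of Brownian paths. Put $a^i$ and the lists for $a^{ij}$, $j>i$, into $\omega_i$, and put the list for $B$ into $\omega_1$. Then (T2) holds.

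Without conditioning, every $u_i(t_j)$ has law $\pi$. We conditioned seven times on events of conditional probability at least $1/2$, so its law is at most $2^7\pi$. Each $\tau_0(\lambda)$ is within $2\delta$ of an entry whose index depends only on $\lambda$. Hence it is $(3\delta,2^7\epsilon)$-dominated by $2^7\nu$. This proves (T1)–(T3) without using the tail bound.

### A.4 Correcting the Vertices

For each $i$, add an independent $z_0\sim\pi$ to $\omega_i$. Put $z_j=\Phi^{a^i}_{-T,-T+t_j}(z_0)$ for $j\le N$, and $z_{N+1}=S(a^i)$. Every $z_j$ has law at most $2\pi$. By (3), (4) and the tail bound, consecutive points are within $r$ of each other outside an event of probability at most $2(N+2)\epsilon$.

Let $\gamma_i:[0,1]\to\mathbb R^d$ be the polygonal path through $F(z_{N+1}),\dots,F(z_0)$ at equally spaced times. On the exceptional event, let it be the constant $F(z_{N+1})$. Define

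$$\tau(\lambda)=\begin{cases}\gamma_i(4\lambda_i-3)&\text{if }\lambda_i\ge3/4\text{ for some }i,\\ \tau_0(\lambda^\circ)&\text{otherwise,}\end{cases}\qquad \lambda_i^\circ=\frac{(\lambda_i-1/4)_+}{\sum_j(\lambda_j-1/4)_+}. \tag{5}$$

The denominator is at least $1/4$, and $\lambda_i=3/4$ implies $\lambda^\circ=e_i$, so the pieces agree. Thus $\tau$ satisfies (T1)–(T3) with the stated parameters. Outside the exceptional event $\tau(e_i)=F(z_0)$, which gives (T4). ∎

## B Proof of Theorem 2

### B.1 A Conformal Diffusion on the Ball

Let $\Lambda$ exceed a large absolute constant, and put $\eta=e^{-\Lambda}$. On the closed unit ball $\mathbb B\subset\mathbb R^3$, define
$$y=1-|x|^2,\qquad \xi(x)=\tfrac12(1+|x|^2)I-xx^\top,\qquad \kappa(x)=1-y/4+\eta .$$
The eigenvalues of $\xi$ are $y/2$ radially and $1-y/2$ tangentially, so $\frac y2I\preceq\xi\preceq I$. An *input* is a deterministic $C^1$ path $v$ in $\mathbb R^3$ with $|v|\le\Lambda$ and $|\dot v|\le1/8$. Consider

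$$dx=\xi(x)(dB+v\,dt)-\kappa(x)\,x\,dt. \tag{6}$$

**Lemma 7.** *Solutions of (6) stay in $\mathbb B$. With $A=C\Lambda^3$, the following hold for every input and every starting point.*

1. *The derivative at $x$ of the solution map from time $s$ to time $t$ is a rotation times a scalar $\phi_{s,t}(x)>0$, and $\|\phi_{s,t}(x)\|_2\le Ae^{-(t-s)/A}$.*
2. *$\mathbb Ey_t\le Ae^{-t/A}+2A^2\eta$ and $\mathbb Ee^{-v_t\cdot x_t}\le C+e^{\Lambda-t}$.*

*Proof.* Cut off the coefficients outside a larger ball, so that (6) generates a smooth flow. For fixed $a$, the Jacobian of $x\mapsto\xi(x)a$ is $ax^\top-xa^\top-(a\cdot x)I$. It follows that the Stratonovich form of (6) is
$$dx=\xi(x)\circ(dB+v\,dt)-\eta x\,dt.$$
Every vector field here has a Jacobian that is skew-symmetric plus scalar. Hence the derivative of the flow is a scalar times a rotation. Writing $\phi_t=\phi_{0,t}(x_0)$,

$$d\log\phi=-x\circ(dB+v\,dt)-\eta\,dt=-x\cdot dB-(v\cdot x+\kappa)\,dt. \tag{7}$$

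Since $\xi(x)x=yx/2$, we have $dy=y\circ d\log\phi+\eta(1+|x|^2)\,dt$. Therefore

$$y_t=\phi_ty_0+\eta\int_0^t(1+|x_s|^2)\,\frac{\phi_t}{\phi_s}\,ds. \tag{8}$$

In particular $y_t\ge0$, so the ball is invariant. We now prove three bounds on $\phi_t$.

*Fourth moment.* For $t\le1$, (7) gives $\mathbb E\phi_t^4\le e^{C\Lambda}$. For $t\ge1$, (8) gives $1\ge\eta\phi_t\int_0^1\phi_s^{-1}ds$, so $\phi_t\le\eta^{-1}\int_0^1\phi_s\,ds$ by Jensen's inequality. Thus

$$\mathbb E\phi_t^4\le e^{C\Lambda}\qquad\text{for all }t\ge0. \tag{9}$$

*Eventual decay.* Put $g=v\cdot x$ and $Q=v^\top\xi v\ge y|v|^2/2$. Then

$$dg=(Q-\kappa g+\dot v\cdot x)\,dt+(\xi v)\cdot dB. \tag{10}$$

The process $\log\phi-g$ has drift
$$-\kappa-Q+(\eta-y/4)g-\dot v\cdot x\ \le\ -\tfrac34+y\big(\tfrac{|v|}4-\tfrac{|v|^2}2\big)+\eta\Lambda+\tfrac18\ \le\ -\tfrac12,$$
and its diffusion coefficient has norm at most $2\Lambda$. With $p=1/(8\Lambda^2)$, the process $\exp(p(\log\phi_t-g_t)+pt/4)$ is therefore a supermartingale, and $\mathbb E\phi_t^p\le2e^{-pt/4}$. By the Cauchy-Schwarz inequality and (9),

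$$\mathbb E\phi_t^2\le(\mathbb E\phi_t^p)^{1/2}(\mathbb E\phi_t^{4-p})^{1/2}\le e^{C\Lambda-pt/8}. \tag{11}$$

*A polynomial bound at all times.* We claim that

$$\mathbb E\phi_t^2\le C\Lambda^4 . \tag{12}$$

By Fatou's lemma we may assume $x_0\ne0$. Put $s=\Lambda^{-4}$. For $t\le s$, the claim follows from (7). For $t>s$, write $\phi_t=\phi_s\psi(x_s)$, where $\psi=\phi_{s,t}$ is independent of the noise up to time $s$.

By Liouville's theorem, a smooth conformal map on a domain in $\mathbb R^3$ is a Möbius map. Our solution map sends $\mathbb B$ into itself, so $\psi$ is either constant or proportional to $|x-a|^{-2}$ with $|a|>1$. The image of the unit sphere is a round sphere inside $\mathbb B$, and $\psi^2$ is the area distortion. With normalized surface measure, this gives

$$\int_{S^2}\psi(u)^2du\le1,\qquad \psi(x)\le4\psi(x/|x|). \tag{13}$$

The second inequality holds because $\big|x/|x|-a\big|\le|x-a|+(1-|x|)\le2|x-a|$.

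Let $\mathbb P^0$ be the measure under which $B+\int_0^{\,\cdot\wedge s}v$ is a Brownian motion. Under $\mathbb P^0$, the process on $[0,s]$ has zero input and is rotation invariant. It does not hit the origin, since it is smooth and nondegenerate there and the dimension is three.

The pair $(|x|,\phi)$ solves a closed equation driven by the radial noise $\int(x/|x|)\cdot dB$, where $B$ now denotes the $\mathbb P^0$-Brownian motion. By the skew-product decomposition, $x_s/|x_s|$ is an independent spherical Brownian motion evaluated at the time
$$\int_0^s\Big(\frac{1+|x_{t'}|^2}{2|x_{t'}|}\Big)^2dt'\ge s.$$
Its density given the radial noise is therefore at most $C/s$. By (13), $\mathbb E^0\phi_t^2\le(C/s)\,\mathbb E^0\phi_s^2\le C\Lambda^4$.

By Girsanov's theorem, $\log(d\mathbb P/d\mathbb P^0)$ is Gaussian under $\mathbb P$, with mean and variance at most $\Lambda^2s=\Lambda^{-2}$. The density thus exceeds $2$ with $\mathbb P$-probability at most $e^{-c\Lambda^2}$. Using (9) on that event,
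$$\mathbb E\phi_t^2\le2\,\mathbb E^0\phi_t^2+(e^{C\Lambda}e^{-c\Lambda^2})^{1/2}\le C\Lambda^4,$$
which proves (12).

*Conclusion.* Use (12) for $t\le C\Lambda^3$ and (11) afterwards. Since time shifts of inputs are inputs, part 1 follows. Part 1 and (8) give the bound on $\mathbb Ey_t$. Finally, $|\xi v|^2\le Q$ and $3/4\le\kappa\le2$. By (10), the drift of $e^{-g}$ is then at most $e^{-g}(\kappa g+1/8)\le C-e^{-g}$, which gives the last bound. ∎

### B.2 Selecting Three Labels

A *slot* on a state space is a pair $(w,l)$. The *weight* $w$ is a Lipschitz function with values in $[0,1]$. The *label* $l$ is a locally constant function on $\{w>0\}$ with values in a finite set.

**Lemma 8.** *For each integer $k\ge1$, put $K_1=k^C\ell^{\,C\log\ell}$. There is a diffusion that satisfies all conditions of Definition 2.1 not involving $F$, with cost $K_1$, and that carries three slots with $K_1$-Lipschitz weights. For independent $Z,Z'\sim\pi$,*
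$$\mathbb P\big(\max_iw_i(Z)<1\big)\le\epsilon,\qquad \mathbb P(Z\text{ and }Z'\text{ have a label in common})\le2\ell\,2^{-k}.$$

*Proof.* Put $\Lambda=C\ell$. We add blocks of coordinates one after another, each driven only by earlier blocks and its own noise. Say that a function $w$ of the state has *size at most $H$* if it is $H$-Lipschitz and
$$\|w(Z^z_t)-w(Z^{z'}_t)\|_2\le He^{-t}|z-z'|,\qquad \|w(Z_t)-w(Z_0)\|_\Lambda\le H\sqrt t,$$
where the second bound refers to the stationary process.

*Initial blocks.* Let $M\in[\ell,2\ell)$ be a power of two. Take $M$ independent processes $dz^j=-z^jdt+\sqrt2\,dB^j$ in $\mathbb R^k$. Block $j$ carries the slot with weight $\min\{1,4k\min_i|z^j_i|\}$ and label $(j,\operatorname{sign}z^j)$. These weights have size at most $Ck^2\Lambda$. At stationarity each is below one with probability at most $1/5$. Hence all are below one with probability at most $5^{-M}\le\epsilon/2$.

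*Reducing four slots to three.* Suppose four slots are given, whose weight vector $w\in[0,1]^4$ has size at most $H$, where $H\ge A$. Identify $\mathbb R^3$ with the zero-sum hyperplane of $\mathbb R^4$. The orthogonal projection $\Pi$ onto it satisfies $|\Pi w|\le1$.

Put $\rho=(60H)^2$ and $\rho'=16\Lambda\rho$. Add coordinates $(m,x)\in\mathbb B^2$, where
$$dm=\rho(\Pi w-m)\,dt$$
and $x$ follows (6) with $v=\Lambda m$, sped up by the factor $\rho'$. Since $|\dot m|\le2\rho$, the path $v$ is an input on the time scale of (6). Lemma 7 thus applies conditionally on the initial state and the earlier noises.

For two synchronously coupled copies started at $z,z'$, the linear equation for $m$ gives $\|m_t-m'_t\|_2\le3He^{-t}|z-z'|$. Now interpolate linearly between the two inputs and between the two starting points of $x$. Convex combinations of inputs are inputs. Differentiating in the interpolation parameter, variation of constants and Lemma 7 give
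$$\|x_t-x'_t\|_2\le Ae^{-\rho't/A}|x_0-x_0'|+\int_0^t\rho'Ae^{-\rho'(t-s)/A}\Lambda\|m_s-m'_s\|_2\,ds\le CA^2\Lambda He^{-t}|z-z'|,$$
where we used $\rho'\ge2A$. Hence the enlarged system is again contractive. Its new coefficients satisfy (L1) with constant $\Lambda^CH^3$. They also give
$$\|x_t-x_0\|_\Lambda\le\min\big\{2,\ C\Lambda\rho't+C\sqrt{\Lambda\rho't}\big\}\le C\Lambda H\sqrt t .$$

Define $\tilde w_i=w_i\,(x_i-\min_jx_j)$ for $i\le4$, and sort these numbers as $\tilde w_{(1)}\ge\dots\ge\tilde w_{(4)}=0$. The three new weights are
$$w_i^{\rm new}=\min\{1,\ 90(\tilde w_{(i)}-\tilde w_{(i+1)})\},\qquad i=1,2,3.$$
They are $C$-Lipschitz functions of $(w,x)$, so they have size at most $\Lambda^CH$.

Where $w_i^{\rm new}>0$, the set of indices of the $i$ largest entries of $\tilde w$ is well defined and locally constant, and all its members have positive old weight. Give the new slot the label of the smallest index in this set. This label is locally constant, as required.

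*The reduction keeps a full weight.* At stationarity,
$$\|m-\Pi w\|_\Lambda\le\int_0^\infty\rho e^{-\rho t}H\sqrt t\,dt\le H/\sqrt\rho=1/60.$$
Letting $t\to\infty$ in part 2 of Lemma 7 gives $\mathbb Ey\le2A^2e^{-\Lambda}$ and $\mathbb Ee^{-\Lambda m\cdot x}\le C$. By Markov's inequality, outside an event of probability $Ce^{-\Lambda/20}$,
$$|m-\Pi w|\le\tfrac1{20},\qquad m\cdot x\ge-\tfrac1{20},\qquad |x|\ge\tfrac7{10}.$$
Then $w\cdot x\ge-1/10$. Every zero-sum $x\in\mathbb R^4$ satisfies $-\min_jx_j\ge|x|/\sqrt{12}$, which here is at least $1/5$. If $\max_iw_i=1$, it follows that
$$\sum_i\tilde w_i=w\cdot x-\Big(\sum_iw_i\Big)\min_jx_j\ge\tfrac1{10}.$$
So $\tilde w_{(1)}\ge1/30$, one of the three gaps is at least $1/90$, and $\max_iw_i^{\rm new}=1$.

*Assembly.* Pad each initial slot with two slots of weight zero. Two triples of slots can be merged into one by three successive reductions, inserting the slots of the second triple one at a time. Merge all $M$ triples along a balanced binary tree.

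There are fewer than $3M$ reductions, so their exceptional events have total probability at most $CMe^{-\Lambda/20}\le\epsilon/2$. This proves the first probability bound. Every label is the label of an initial block, which proves the second.

At most $3\log_2M$ reductions are nested. All sizes and coefficient bounds, and the prefactor in (L2), are therefore at most $k^C\Lambda^{C\log M}\le K_1$. The stationary state consists of $Mk$ standard Gaussians and fewer than $6M$ points of $\mathbb B$, so the moment and tail bounds hold. ∎

### B.3 Constructing the Readout

Let $\tau$ be the given triangle. Apply Lemma 8 with $k=\lceil C(d\log(K/\delta)+\ell)\rceil$.

*Concentrating on the vertices.* Put $\vartheta=1/(600K)$. For $\beta\in[1,2]^3$, define
$$W_i=\vartheta^{-1}\big(\beta_iw_i-(1-\vartheta)\max_j\beta_jw_j\big)_+,\qquad \bar W=W_1+W_2+W_3.$$
Then $w_i=0$ implies $W_i=0$, and $\max_iw_i=1$ implies $\bar W\ge1$. Set $\lambda(z)=W/\bar W$, with $\lambda(z)=e_1$ if $\bar W=0$.

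If $\lambda(z)$ is not a vertex, then $\beta_iw_i/(\beta_jw_j)\in(1-\vartheta,1]$ for some $i\ne j$. For fixed $w$ and uniformly random $\beta$, this has probability at most $24\vartheta$. We may therefore fix $\beta$ so that
$$\theta:=\pi(\lambda\text{ is not a vertex})\le1/(25K).$$

*Reweighting the seeds.* By (T2) and (T4), we can adjoin to each seed $\omega_i$ a companion $Y_i\sim\nu$ of $\tau(e_i)$, keeping the seeds independent. Let $\lambda=\lambda(Z)$, with $Z\sim\pi$ independent of the seeds.

Set $Y=Y_i$ if $\lambda=e_i$. Otherwise, let $Y$ be a companion given by (T3) at the nearest point of a fixed finite $\delta/K$-net of $\Delta$. Then $\mathbb P(|\tau(\lambda)-Y|>2\delta)\le\epsilon$. Given that $\lambda$ is not a vertex, the law of $Y$ is at most $K\nu$.

Let $q$ be a probability density with respect to $\nu$, with $q\le2$. Let $\mathbb P_q$ be the measure obtained by reweighting with $q(Y_1)q(Y_2)q(Y_3)$. Under $\mathbb P_q$, the seeds remain independent and $Y$ has density $(1-\theta)q+\theta\Gamma(q)$. Here $\Gamma(q)$ is the conditional density off the vertices, and
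$$0\le\Gamma(q)\le8K,\qquad\|\Gamma(q)-\Gamma(q')\|_\infty\le12K\|q-q'\|_\infty .$$
The map $q\mapsto(1-\theta\Gamma(q))/(1-\theta)$ therefore sends the set of these densities into itself and is a contraction in $L^\infty(\nu)$. At its fixed point $q$, we have $Y\sim\nu$. Hence $\tau(\lambda)$ is $(2\delta,8\epsilon)$-close to $\nu$ under $\mathbb P_q$.

*Freezing the seeds.* For each $i$ and each label $l$, draw an independent copy $\omega_{i,l}$ of the reweighted seed $\omega_i$. Almost surely, (T1) holds for all of the finitely many resulting triples. Define
$$F(z)=\min\{1,\bar W(z)\}\ \tau\big(\lambda(z);\omega_{1,l_1(z)},\omega_{2,l_2(z)},\omega_{3,l_3(z)}\big),$$
with $F=0$ where $\bar W=0$. By (T2), undefined labels play no role.

For fixed seeds, this expression is $CK$-Lipschitz in $W$. If $z'$ is close enough to $z$, every slot with positive weight at $z$ has the same label at $z'$. So $F(z)$ and $F(z')$ can be computed from the same seeds, and $|F(z)-F(z')|\le CK^2K_1|z-z'|$. Since the state space is convex, this bound holds globally. Also $|F|\le K$.

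Partition the ball of radius $K$ in $\mathbb R^d$ into at most $(5K/\delta)^d$ cells $J$ of diameter at most $\delta$. Put
$$p_J=\pi\big(\max_iw_i=1,\ F\in J\big).$$
Averaging over the frozen seeds, $\mathbb Ep_J\le\mathbb P_q(\tau(\lambda)\in J)$ and $\sum_J\mathbb Ep_J\ge1-\epsilon$.

The values of $F$ at two states with no common label are independent, so $\operatorname{Var}p_J\le2\ell\,2^{-k}$. By the choice of $k$, $\mathbb E\sum_J|p_J-\mathbb Ep_J|\le\epsilon$. Fix seeds for which this sum is at most $\epsilon$.

Then $F(Z)$ and $\tau(\lambda)$ can be coupled to lie in the same cell with probability at least $1-2\epsilon$. Hence $F(Z)$ is $(3\delta,10\epsilon)$-close to $\nu$, and the cost is $CK^2K_1\le K''$. ∎

## C Proofs of Theorems 4 and 5

### C.1 A Borsuk-Ulam Bound

**Lemma 9.** *Let $(m,n)$ be $(1,2)$ or $(2,5)$, and let $0<r\le1$. Let $(X_\theta)_{\theta\in S^n}$ be a continuous random field in $\mathbb R^d$ such that:*

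- *each $X_\theta$ is independent of $X_{-\theta}$ and is $(1/8,\epsilon')$-dominated by $K\nu_m$;*
- *with probability at least $1/2$, $|X_\theta-X_{\theta'}|\le1/8$ for all $\theta,\theta'$ with $|\theta-\theta'|\le r$.*

*Then $r^{-n}(\epsilon'+K^2e^{-cd})\ge c$.*

*Proof.* Every continuous map $S^n\to\mathbb R^n$ identifies two antipodal points [16]. The same holds for maps $S^n\to\Sigma_m$. For $m=2$, this is because a finite two-dimensional complex embeds in $\mathbb R^5$. For $m=1$, the map lifts to the universal covering tree of $\Sigma_1$, and its image lies in a finite subtree, which embeds in $\mathbb R^2$.

Let $U_t$ be the set of points with at most $m$ coordinates in $(-t,t)$. The Gaussian tail bound gives $\nu_m(U_{3/4})\ge1-2de^{-d/32}$. The map $\chi$ that doubles each coordinate and clips it to $[-1,1]$ sends $U_{1/2}$ continuously into $\Sigma_m$.

Take a symmetric $r$-net of $S^n$ with at most $Cr^{-n}$ points. At each net point, generate a companion $Y_\theta$ from $X_\theta$ and independent randomness. Then $Y_\theta$ and $Y_{-\theta}$ are independent.

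Suppose that the event in the second hypothesis occurs, and that every companion lies in $U_{3/4}$ and within $1/8$ of its $X_\theta$. Then the whole field lies in $U_{1/2}$, so $\chi(X_\theta)=\chi(X_{-\theta})$ for some $\theta$. At least $d-m$ coordinates of this common value equal $\pm1$. For a net point $\theta'$ within $r$ of $\theta$, the vectors $Y_{\theta'}$ and $Y_{-\theta'}$ have the same signs in those coordinates.

The sign vector of $\nu_m$ is uniform. For a given $\theta'$, such an agreement therefore has probability at most $K^2(d+1)^22^{-d}$. A union bound gives
$$\tfrac12\le Cr^{-n}\big(\epsilon'+2Kde^{-d/32}+K^2(d+1)^22^{-d}\big),$$
which implies the claim. ∎

### C.2 Proof of Theorem 4

*Smoothness.* The Hessian of the potential is $dI-d^2\operatorname{Cov}$, where the covariance is that of a probability measure on the cube. Its operator norm is thus at most $d^3$.

*Log-Sobolev inequality.* Write a sample of $\mu_1$ as the coordinatewise product $su$ of a uniform sign vector $s$ and an independent vector $u$ of absolute values. Let $I(s)$ be the integral of $|\nabla\varphi|^2$, with respect to length, over the $d$ half-edges at the vertex $s$. Then
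$$\mathbb EI(s)=d\int|\nabla\varphi|^2d\mu_1,\qquad|\varphi(su)-\varphi(s)|\le I(s)^{1/2}.$$

Rothaus' inequality states that $\operatorname{Ent}((\psi+a)^2)\le\operatorname{Ent}(\psi^2)+2\mathbb E\psi^2$ for constants $a$ [1]. Since $\operatorname{Ent}(\psi^2)\le\sup\psi^2$, it gives $\operatorname{Ent}_u(\varphi(su)^2)\le3I(s)$.

Let $s^j$ be $s$ with coordinate $j$ flipped. Passing through the midpoint of $s$ and $s^j$ shows that
$$|\varphi(su)-\varphi(s^ju)|\le2I(s)^{1/2}+2I(s^j)^{1/2}.$$
Gross' inequality $\operatorname{Ent}_s(\psi^2)\le\frac12\sum_j\mathbb E(\psi(s)-\psi(s^j))^2$ [9] then gives $\operatorname{Ent}_s(\varphi(su)^2)\le Cd\,\mathbb EI(s)$.

By tensorization of entropy, $\mu_1$ has log-Sobolev constant at most $Cd^2$. Log-Sobolev constants are subadditive under convolution, so the same holds for $\nu_1$.

*Lower bound.* Enlarging $\epsilon$ if necessary, assume $\epsilon\ge e^{-d}$. Theorem 1 gives $\tau$ satisfying (T1)–(T3) with parameters $(K',1/8,K'\epsilon)$, where $K'=(K\ell)^C$. Take two independent copies $\omega_i^\pm$ of each seed, and for $\theta\in S^2$ put
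$$X_\theta=\tau\big((\theta_1^2,\theta_2^2,\theta_3^2);\ \omega_1^{\operatorname{sign}\theta_1},\omega_2^{\operatorname{sign}\theta_2},\omega_3^{\operatorname{sign}\theta_3}\big).$$
By (T2) the eight octants fit together, so the field is $CK'$-Lipschitz. Antipodal points use disjoint sets of seeds. Lemma 9 with $r=c/K'$ gives $K'^4(\epsilon+e^{-cd})\ge c$. Hence $K\ell\ge c\epsilon^{-c}$, and decreasing $c$ absorbs the factor $\ell$. ∎

### C.3 Proof of Theorem 5

*Upper bound.* Let $\omega_i=(s^i,u^i)$ consist of the signs and absolute values of an independent sample of $\mu_2$. Split $[0,d]$ into consecutive intervals $J_1,J_2,J_3$ of lengths $d\lambda_1,d\lambda_2,d\lambda_3$, and put
$$\tau_0(\lambda)_j=\sum_{i=1}^3\operatorname{length}\big(J_i\cap[j-1,j]\big)\,s^i_j .$$
Let $\gamma_i$ be the segment from $s^i$ to $s^iu^i$, and define $\tau$ by (5). Then $\tau$ is $Cd$-Lipschitz, is bounded by $\sqrt d$, and satisfies (T2) and (T4).

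Fix $\lambda$ and condition on $u^1,u^2,u^3$. Outside a fixed set of two coordinates, $\tau(\lambda)$ consists of independent uniform signs. Replace each of those two coordinates by a uniform point of a subinterval of $[-1,1]$ that has length $\delta/2$ and contains its current value. This moves the point by at most $\delta$ and produces a law at most $\binom d2(4/\delta)^2\mu_2$.

So $\tau$ is a $(Cd^2/\delta^2,\delta,\epsilon)$-triangle for $\mu_2$ for every $\epsilon$. Apply Theorem 2 with $\delta/3$ and $\epsilon/10$. Appending an independent Ornstein-Uhlenbeck block $z'\in\mathbb R^d$, and adding $z'/\sqrt d$ to the readout, gives the required lift of $\nu_2$.

*Lower bound.* Take independent copies $G_i^\pm$ of $G$ for $i\le6$, and for $\theta\in S^5$ put
$$G_\theta=\sum_{i=1}^6|\theta_i|\,G_i^{\operatorname{sign}\theta_i},\qquad X_\theta=F(G_\theta).$$
Each $G_\theta$ is standard Gaussian and independent of $G_{-\theta}$.

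We bound the increments by the Maurey-Pisier rotation argument [20]. Let $G(t)=G\cos t+G'\sin t$, with $G'$ an independent copy of $G$. The pair $(G_\theta,G_{\theta'})$ has the law of $(G(0),G(\alpha))$ for some $\alpha\le C|\theta-\theta'|$. The derivative $\dot G(t)$ is standard Gaussian and independent of $G(t)$, and $|\nabla F|\le K\sqrt d$ in Frobenius norm. For smooth $F$, and then for all $F$ by approximation,
$$\|X_\theta-X_{\theta'}\|_{12}\le\int_0^\alpha\|\nabla F(G(t))\dot G(t)\|_{12}\,dt\le CK\sqrt d\,|\theta-\theta'| .$$

By Kolmogorov's continuity theorem in five parameters, the $\frac12$-Hölder constant of the field has expectation at most $CK\sqrt d$. Lemma 9 therefore applies with $r=c/(K^2d)$ and domination constant $2$. It gives $(K^2d)^5(\epsilon+e^{-cd})\ge c$, which is the stated bound. ∎
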